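# Encode, Shuffle, Add: A Fragment Threshold for Counting Queries with Additive Analyzers

Claude

*Autonomous unpublished manuscript*

## Abstract

Erlingsson et al. found that one-hot encodings, sent as separate anonymous fragments, are hard to improve upon in practice, and they asked for better sketches. We determine how many fragments any improvement costs, when the task is to answer $d$ generic counting queries about $n$ records from a domain of size $k$ and the analyzer works by adding up fragments.

For constant $\varepsilon$, inverse-polynomial $\delta\le 1/n$, and $d$ well below $k$ and $n$, the threshold is $\min\{d,\sqrt{kd/n}\}$ fragments per respondent in the worst case, up to logarithmic factors. Below it, almost every workload forces mean squared error $\Omega(\min\{n,k/\varepsilon^2\})$. Up to a logarithm, one-hot reports or ignoring the data already achieve this. The bound allows arbitrarily long fragments, public coins, and encoders tailored to the workload. The number of fragments required can be exponential in the length of a record. The bound extends to arbitrary analyzers when the encoder is fixed and the crowd tends to infinity.

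Above the threshold, we give a protocol with error $\tilde O(d/\varepsilon^2)$ for every workload, which matches the central Gaussian mechanism up to logarithms. It retains a local guarantee of $\log(nk)$.

## I. Introduction

A transit agency may collect from each phone the map cell in which a trip began. It seldom needs the count of every cell. It needs totals over a list of regions, and each region combines many cells. A trusted curator would add noise according to the number of regions. An agency that first estimates every cell pays according to the number of cells, which can be far larger. We ask what it costs to close this gap using only anonymity.

### A. One-Hot Reports, Sketches, and Fragments

In the *Encode, Shuffle, Analyze* (ESA) framework [2], respondents send randomized messages through an intermediary that removes their origin. Erlingsson et al. [1] recommend randomizing a one-hot encoding of the record and sending each set bit as a separate *fragment*. With a large local privacy parameter, only a few fragments are sent. The sketch-based reports that they tested were less accurate, and they left the design and analysis of better sketches open.

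Much has been settled since. Amplification by shuffling is now understood for general randomizers [4]. Few messages suffice for accurate frequency estimates over large domains [5], [6] and for scalar sums [7].

For a general list of $d$ queries, attribute fragmenting offers two choices. One-hot reports use few fragments and have squared error proportional to $k$. Reporting one bit per query has squared error proportional to $d$, but uses $d$ fragments. One might hope for a sketch with the advantages of both.

### B. Known Lower Bounds, and Where They Stop

The closest result is due to Asi et al. [8]. They show that optimal error for summing arbitrary unit vectors in $\mathbb R^d$ requires $\Omega(\min\{n\varepsilon^2,d\}/\log n)$ messages per respondent, for unbiased or summation protocols. Their attack lists all $m$-subsets of the $nm$ shuffled messages and compares the length of this list with the number of possible records. On a domain of size $k$, this comparison gives nothing beyond $m=O(\log k)$. The bound of Chen et al. [9] for selection likewise stops at the length of a record. We know of no published bound for counting queries that passes this point.

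A natural approach is to argue that a random workload is too complex for a protocol with few fragments, as one does for linear circuits and linear data structures [12], [13]. The difficulty is that such a protocol need not have a short description. Its fragments can be arbitrarily long, and its encoder can depend on the workload in any way. We show that a short description can nevertheless be extracted from the fragments of two executions. To do so, we combine a tracing attack in the style of [11] with the recent sparsification theorem of Basu, Kothari, Meka and Tudose [10].

### C. Summary of Contributions

Write
$$m^*=\min\{d,\sqrt{kd/n}\},\qquad \Delta=\min\{n,k/\varepsilon^2\}.$$

- **§III.** For almost every workload, an additive analyzer has error $\Omega(\Delta)$ unless respondents may send $\Omega(m^*/\log^2(nk))$ fragments. For such analyzers and $k\le n\varepsilon^2$, no sketch with fewer fragments improves on the one-hot error bound by more than $O(\log(1/\delta))$.
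- **§III.** We extend the bound to nonlinear analyzers in larger crowds: to functions of short aggregate summaries, and asymptotically to all analyzers.
- **§IV.** We introduce *circuit fragmenting*, which has error $\tilde O(d/\varepsilon^2)$ on every workload with $\tilde O((1+m^*)/\varepsilon)$ fragments, when $d$ is below $n\varepsilon^2$ by logarithmic factors. Its analyzer is additive.

For example, take $k=n$, $d=\sqrt n$, $\varepsilon=1$ and $\delta=n^{-2}$. A record has only $\log_2 n$ bits. For an additive analyzer and almost every workload, the root mean squared error stays at $\Omega(\sqrt n)$ until respondents send $\tilde\Theta(n^{1/4})$ fragments. It then drops to $\tilde O(n^{1/4})$. Reporting one bit per query would use $\sqrt n$ fragments.

## II. Definitions and Assumptions

Throughout, $2\le d\le\min\{k,n\}$, $0<\varepsilon\le1$ and $0<\delta\le1/n$. Logarithms are natural, $\Lambda=\log(nk/\delta)$, and $\tilde O$ hides powers of $\Lambda$. We write $\mathbf e_x$ for a standard basis vector and $\chi(u)=\exp(2\pi\sqrt{-1}\,u)$.

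### A. Workloads, Encoders, and Analyzers

A *workload* is a matrix $A\in\{\pm1\}^{d\times k}$, whose rows $A_j$ we view as functions on $[k]$. If $h$ is the histogram of the records, the true answers are $Ah$. The *error* of estimates $F_1,\dots,F_d$ is
$$\frac1d\sum_j \mathbf E\big(F_j-(Ah)_j\big)^2 .$$
Our lower bounds hold for independent uniform records, and hence in the worst case. Our protocol's guarantee holds for every dataset.

Let $\omega$ denote public coins with finite range, and let $\mathcal Y$ be a finite alphabet of any size. Respondent $i$ uses its record, $\omega$, and independent private coins to produce a multiset $S_i\in\mathbb N^{\mathcal Y}$ of at most $m$ *fragments*. Different respondents may use different encoders. The analyzer sees $\omega$ and $T=\sum_iS_i$. A fragment can name a shuffler instance or channel, so this covers reporting through several shufflers.

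The encoders are *private for a crowd of $n$* if $(\omega,T)$ satisfies replacement $(\varepsilon,\delta)$-differential privacy (DP) with $n$ respondents. The removal guarantee of [1] implies this up to constant factors in $\varepsilon$ and $\delta$. If all respondents share one encoder, privacy persists in every larger crowd.

**Definition II.1 (Additive analyzer).** An analyzer is *additive* if $F_j=b_j+\langle v_j,T\rangle$ for all $j$, where $b_j\in\mathbb R$ and $v_j\in\mathbb R^{\mathcal Y}$ may depend on $\omega$. We also allow these equations to hold only modulo a fixed $Q\ge n$.

This covers the one-hot and count-mean-sketch estimators used in [1], the summation protocols of [7], [8], and modular split-and-mix sums [14].

### B. Two Baselines

Suppose that each of $n$ bits is flipped with probability $\lambda/2n$, where $14\log(4/\delta')\le\lambda\le n/2$. Their sum is then $(\sqrt{64\log(4/\delta')/\lambda},\delta')$-DP ([3]; see [1, Lemma II.6]). The debiased sum has variance $O(\lambda)$. This gives two additive protocols, for a small enough constant $c$.

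**One-hot reports:** Replacing a record changes two bits, so $\lambda=O(\log(1/\delta)/\varepsilon^2)$ suffices. If $k\le cn\varepsilon^2/\log(1/\delta)$, the error is $O(k\log(1/\delta)/\varepsilon^2)$, and a respondent sends $O(\log n)$ set bits except with probability $n^{-3}$. For larger $k$, ignoring uniform records has error at most $n$. In both cases the error is $O(\Delta\log(1/\delta))$.

**One bit per query:** Each respondent randomizes and sends the $d$ values $A_j(x)$. By advanced composition [16], $\lambda=O(d\Lambda^2/\varepsilon^2)$ suffices. If $d\le cn\varepsilon^2/\Lambda^2$, the error in a crowd of $N\ge n$ is $O((N/n)\,d\Lambda^2/\varepsilon^2)$.

### C. Tools

For a weight function $w\ge0$ on $\mathbb Z_q^s\setminus\{0\}$ and $\xi\in(\frac1q\mathbb Z)^s$, put
$$\mathcal E_w(\xi)=\sum_u w(u)\big(1-\cos2\pi\langle\xi,u\rangle\big).$$
These are the Laplacian eigenvalues of the weighted Cayley graph.

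**Theorem II.2 ([10, Theorem 1.5]).** If $w(u)=w(-u)$ for all $u$, there is a $w'\ge0$, supported on $O(s\log q)$ points of the support of $w$, such that $\frac12\mathcal E_w\le\mathcal E_{w'}\le\frac32\mathcal E_w$.

The inclusion of supports is recorded in the proof in [10]. The second tool is a special case of the Hanson–Wright inequality [17].

**Lemma II.3.** There is an absolute constant $a>0$ such that, for every orthogonal projection $P$ on $\mathbb R^k$ of rank at least $k/2$, a uniform $g\in\{\pm1\}^k$ satisfies $\Pr[\|Pg\|_2^2<k/4]\le2e^{-2ak}$.

## III. Counting Queries with Few Fragments

Besides additive analyzers, we consider the aggregate summaries allowed by the attack model of [1]. An *$L$-bit summary*, for $L\ge1$, maps each fragment into an abelian group of order at most $2^L$ and adds the results. The map may depend on $\omega$ and on the query.

**Theorem III.1 (Utility/fragment tradeoff).** There are absolute constants $c,C>0$ such that the following holds. Let
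$$1\le m\le \frac{c\,m^*}{\log^2(nk)}.$$
For all but an $e^{-ckd}$ fraction of workloads $A$, and all $m$-fragment encoders that are private for a crowd of $n$:

1. **Additive analyzers.** With $n$ respondents, every additive analyzer has error at least $c\Delta$.
2. **Aggregate summaries.** If $N\ge CLn$ respondents share one encoder, and each $F_j$ is an arbitrary function of $\omega$ and an $L$-bit summary, the error is at least $c\Delta$.
3. **Noise floor.** If $N$ respondents share one fixed encoder, the least error $\mathrm{err}_N$ of any analyzer satisfies $\liminf_{N\to\infty}\mathrm{err}_N/N\ge c\Delta/n$.

All three parts follow from a statement about the encoders alone.

**Lemma III.2.** There is an absolute constant $\gamma>0$ with the following property. Take $m$ as in Theorem III.1. For all but an $e^{-ckd}$ fraction of $A$, all $m$-fragment encoders private for a crowd of $n$, all $t\in[\Delta^{-1/2},2\Delta^{-1/2}]$, and all $\theta_j=\theta_j(\omega)\in\mathbb R^{\mathcal Y}$, the quantities
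$$\Phi_j(\omega)=\Big|\mathbf E\big[\chi\big(t(Ah)_j-\langle\theta_j,T\rangle\big)\,\big|\,\omega\big]\Big|,$$
taken over $n$ uniform records, satisfy $\frac1d\sum_j\mathbf E\,\Phi_j^2\le1-\gamma$.

The proofs are in Appendix A. We run the encoders twice and pool the fragments. Call a query *easy* for the pool if the pooled fragments can be given values whose sums track that query, respondent by respondent. The argument has three steps.

- Accuracy would make most rows of $A$ easy.
- Privacy implies that, for at least half of the pools, only an exponentially small fraction of all queries are easy.
- The pool has at most $2nm$ fragments, however large the alphabet. After sparsification, its easy queries are approximately described by $\tilde O(k+nm)$ constraints of $\tilde O(m)$ bits each.

A random workload cannot be compressed, so $(k+nm)m=\tilde\Omega(kd)$. Solving for $m$ gives $m^*$.

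**Rare overflows:** If $\delta\le1/(2n)$, each respondent may exceed $m$ fragments with probability $n^{-3}$. Deleting such reports changes the execution by at most $n^{-2}$ in total variation. This changes $\delta$ and each $\mathbf E\,\Phi_j^2$ by at most $4n^{-2}$, so the lemma and the theorem still hold with smaller constants.

## IV. Circuit Fragmenting

To go below $\Delta$, we keep the noisy one-hot histogram $h+\nu$, but let the analyzer cancel the effect $A\nu$ of its noise. Respondents compute a noisy version of $A\nu$ jointly, without communicating with one another. A respondent who sends about $s$ fragments can apply an entire $s\times s$ block of $A$. The crowd therefore covers $A$ once $ns^2\approx kd$.

Noise messages that cancel in the sum are used in [7], and masking the wires of a circuit is standard in secure computation [15]. Our masks come from an integer variant of split-and-mix [14], for which we include a proof.

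**Lemma IV.1.** Let $q\ge2$ and $\kappa=\lceil7\log q\rceil$. Let $y_l,y'_l$, for $l\in[\kappa]$, be independent and uniform on $\{0,\dots,q-1\}$. Let $U$ list the unordered pairs $\{y_l,y_l'\}$, and let $\rho=\sum_ly_l$. For every integer $D$, the total variation distance between $(U,\rho)$ and $(U,\rho+D)$ is at most $3|D|\sqrt\kappa/q$.

**Circuits:** A *circuit* for $A$ is an acyclic network with at most $(nk)^2$ wires, each joining one producer to one consumer. It has $k$ sources, each producing one wire, and $d$ sinks, each consuming one. Every other node is a gate that applies an integer matrix $M$ to its incoming wires. On input $u\in\mathbb Z^k$, wire $w$ carries a value $\mathrm{val}_w(u)$, and the sinks receive $Au$. We require $|\mathrm{val}_w(\mathbf e_x)|\le1$ for all $w$ and $x$.

Set $\delta_0=\delta/13$ and $K=\lfloor n/\log(n/\delta_0)\rfloor$. The circuit has *load* $b$ if its nodes can be divided into $K$ groups, possibly empty, with at most $b$ wire ends in each group.

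**Noise:** Let $\nu_x$ be $B$ plus a Laplace variable of scale $4/\varepsilon$, rounded to the nearest integer and clipped to $[-B,B]$. Let $\zeta_j$ be a rounded and symmetrically clipped $\mathcal N(0,\sigma^2)$ variable. Here $\sigma^2=O(d\Lambda/\varepsilon^2)$ makes the Gaussian mechanism for $Ah$ satisfy $(\varepsilon/2,\delta_0)$-DP [16]. Choose the clipping levels, with an integer $B=O(\Lambda/\varepsilon)$, so that one draw of all $k+d$ variables involves clipping with probability at most $\delta_0$. Finally, let $q=(nk/\delta)^{O(1)}$ be a large enough integer.

> **Algorithm 1: Circuit fragmenting; client-side.**
>
> 1. With probability $1/n$, replace the record by a uniform one. Send the result as a *record fragment*.
> 2. Choose one of the $K$ groups uniformly.
> 3. For each end of a wire $w$ in the group and each $l\in[\kappa]$, send a uniform element of $\{0,\dots,q-1\}$ on channel $(w,l)$. Call the sum of these $\kappa$ elements $\rho_w$ at the consuming end, and $\rho'_w$ at the producing end.
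> 4. For each source $x$ in the group, with wire $w$: draw $\nu_x$, send $\nu_x$ copies of the record fragment $x$, and send $z_w=\nu_x+\rho'_w$.
> 5. For each gate $M$ in the group and each of its outgoing wires $w$: send $z_w=(M\rho_{\rm in})_w+\rho'_w$, where $\rho_{\rm in}$ lists the masks of the incoming wires.
> 6. For each sink $j$ in the group, with wire $w$: draw $\zeta_j$ and send $z_j=\rho_w-\zeta_j$.
>
> Each $z$ is sent on its own channel.

**Analyzer:** Let $\tilde h_x$ count the record fragments equal to $x$. Let $\tau_w$ be the total over the channels $(w,l)$, and let $z_w,z_j$ denote the totals on their channels. In topological order, compute
$$u_w=\tilde h_x-z_w+\tau_w\ \text{ at sources},\qquad u_w=(Mu_{\rm in})_w-z_w+\tau_w\ \text{ at gates}.$$
At sink $j$ with wire $w$, put $F_j^\circ=u_w-z_j$. In a crowd of $N$, output
$$F_j=\frac{F_j^\circ-(N/n)\bar A_j}{1-1/n},$$
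where $\bar A_j$ is the mean of row $j$. This analyzer is additive over the reals.

**Theorem IV.2 (Privacy and utility guarantees).** Let $d\le cn\varepsilon^2/\Lambda^2$, and let $A$ have a circuit of load $b$. Algorithm 1 always sends $O(b\Lambda/\varepsilon)$ fragments. It is private for every crowd of $N\ge n$, and it satisfies $\log(nk)$-local DP. On every dataset, its estimates are unbiased and have error $O((N/n)\,d\Lambda^2/\varepsilon^2)$.

**Corollary IV.3.** If $d\le cn\varepsilon^2/\Lambda^2$, every workload has a protocol with these privacy and error guarantees, a shared encoder, an additive analyzer, and
$$O\big((1+m^*)\Lambda^{3/2}/\varepsilon\big)$$
fragments per respondent.

Proofs are in Appendix B. Structured workloads can be much cheaper. Any $d$ rows of the Walsh–Hadamard matrix have a circuit with $O(k\log k)$ wires and gates of constant size. For $k\le n$, they need only $\tilde O(1/\varepsilon)$ fragments.

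## V. Conclusions

For generic counting queries and additive analyzers, one-hot reports are as hard to improve upon as the experiments of [1] suggest. When $k\le cn\varepsilon^2/\log(1/\delta)$, they are within a logarithm of optimal until respondents may send about $m^*$ fragments. At that point nearly central accuracy becomes available. For constant $\varepsilon$, our bounds locate the transition up to logarithmic factors.

The lower bound has three limits.

- It concerns almost every workload, and does not identify an explicit one.
- It makes no claim about unrestricted analyzers at a single crowd size.
- It concerns a cap on each respondent's fragments, as arises from rate limiting or padded traffic. The cap matters: with a one-gate circuit, Algorithm 1 sends $O(1+k\Lambda^2/(n\varepsilon))$ fragments on average, while a few respondents send more than $k$.

We have not optimized constants or evaluated the protocol empirically.

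## Appendix

### A. Missing Details from Section III

We first choose a small absolute constant $\eta>0$, and then choose $c$. The hypothesis on $m$ gives $d\ge1/c$. Since $n,k,\Delta\ge d$, we may assume that all of these exceed any given constant. Also $m\le d\le n$.

Fix an odd integer $q\in[(nk)^4,2(nk)^4]$. Until the proof of Lemma III.2, let $t$ be a multiple of $1/q$ in $[\Delta^{-1/2},3\Delta^{-1/2}]$. Then
$$\varepsilon/\sqrt k\le t,\qquad \delta\le1/n\le t^2,\qquad t\le 1/4. \tag{1}$$

Run the encoders twice with the same $\omega$, independent uniform records, and independent private coins. This gives $(X_i,S_i)_{i\le n}$ and $(X'_i,S'_i)_{i\le n}$, with totals $T$ and $T'$. The *pool* is $W=(\omega,T+T')$. *Swapping pair $i$* means exchanging $(X_i,S_i)$ with $(X_i',S_i')$. This preserves the joint law and leaves $W$ unchanged.

For $g\in\{\pm1\}^k$, define
$$D_i(g,\theta)=t\big(g(X_i)-g(X_i')\big)-\langle\theta,S_i-S_i'\rangle,$$
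$$\ell_W(g)=\min_{\theta\in(\frac1q\mathbb Z)^{\mathcal Y}}\ \sum_{i}\mathbf E\big[1-\cos2\pi D_i(g,\theta)\mid W\big].$$
The set of easy queries is $\mathcal G_W=\{g:\ell_W(g)\le\eta\}$. Call $W$ *rich* if $|\mathcal G_W|\ge e^{-ak}2^k$, with $a$ from Lemma II.3.

**Lemma A.1.** If the encoders are private for a crowd of $n$, then $\Pr[W\text{ is rich}]\le1/2$.

*Proof.* Let $\operatorname{av}_g$ denote the average over $g\in\mathcal G_W$ when $W$ is rich, and zero otherwise.

**Step 1: a projection.** For rich $W$, let $\Sigma=\operatorname{av}_g gg^\top$. Let $P$ project onto the eigenspaces of $\Sigma$ with eigenvalue at most $2$. Since $\operatorname{tr}\Sigma=k$, the rank of $P$ is at least $k/2$. For every vector $u$ and real function $f$,
$$\operatorname{av}_g\langle Pg,u\rangle^2\le2\|u\|_2^2,\qquad \|\operatorname{av}_g f(g)Pg\|_2^2\le2\operatorname{av}_g f(g)^2. \tag{2}$$
The second inequality follows from the first by duality.

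Because $P\Sigma=P\Sigma P\preceq\Sigma$, we have
$$\beta_x:=\operatorname{av}_g (Pg)(x)\,g(x)=\operatorname{av}_g(Pg)(x)^2\in[0,1].$$
For large $k$, Lemma II.3 shows that at least half of a rich $\mathcal G_W$ satisfies $\|Pg\|_2^2\ge k/4$. Hence
$$\frac1k\sum_x\beta_x\ge\frac18\quad\text{when $W$ is rich}. \tag{3}$$

**Step 2: residuals cancel.** For each $g\in\mathcal G_W$, fix a minimizer $\theta_g$ as a function of $W$. Let $r_{g,i}\in(-\frac12,\frac12)$ be congruent to $D_i(g,\theta_g)$ modulo $1$. It exists because $q$ is odd. Put $R_g=\sum_ir_{g,i}$.

Swapping pair $i$ negates $r_{g,i}$ and fixes the other summands. The summands are therefore orthogonal given $W$. Since $1-\cos2\pi r\ge8r^2$ for $|r|\le\frac12$,
$$\mathbf E\operatorname{av}_gR_g^2\le\eta. \tag{4}$$

**Step 3: the attack.** Let $V_i$ consist of $\omega$, $T$, $T'$, and all records of both executions except $X_i$. Modulo $1$,
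$$t\,g(X_i)-R_g\equiv\langle\theta_g,T-T'\rangle-t\sum_{l\ne i}g(X_l)+t\sum_lg(X_l').$$
It follows that the vector
$$Z_i=\operatorname{av}_g\ \sin\big(2\pi(t\,g(X_i)-R_g)\big)\,Pg$$
is a function of $V_i$. Its entries satisfy $|Z_i(x)|\le\sqrt{\beta_x}\le1$. With $s=\sin2\pi t\in[4t,2\pi t]$ and $s'=\cos2\pi t$,
$$\sin\big(2\pi(t\,g(X_i)-R_g)\big)=s\,g(X_i)\cos2\pi R_g-s'\sin2\pi R_g. \tag{5}$$

**Step 4: privacy makes the score small.** Let $\tilde X$ be a fresh uniform record. By post-processing, $V_i$ is $(\varepsilon,\delta)$-DP in $X_i$. So $(V_i,X_i)$ and $(V_i,\tilde X)$ are $(\varepsilon,\delta)$-indistinguishable. Applying this to the positive and negative parts of $Z_i$ gives
$$\mathbf EZ_i(X_i)\le\mathbf EZ_i(\tilde X)+(e^\varepsilon-1)\,\mathbf E|Z_i(\tilde X)|+2\delta.$$

In $\mathbf EZ_i(\tilde X)$, the second term of (5) contributes zero, by swapping all pairs. The first term contributes at most $s\sqrt{2/k}$, by (2) with $u=(1/k,\dots,1/k)$. By (2) and (4),
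$$\mathbf E|Z_i(\tilde X)|\le\big(\mathbf E\|Z_i\|_2^2/k\big)^{1/2}\le2\pi\sqrt{2/k}\,(t+\sqrt\eta).$$
Using (1), we obtain
$$\mathbf EZ_i(X_i)\le O(t)\cdot\big(k^{-1/2}+t+\sqrt\eta\big). \tag{6}$$

**Step 5: richness makes the score large.** By (5),
$$Z_i(X_i)=s\beta_{X_i}-s\operatorname{av}_g(Pg)(X_i)\,g(X_i)(1-\cos2\pi R_g)-s'\operatorname{av}_g(Pg)(X_i)\sin2\pi R_g .$$
The vector $\beta$ is a function of $V_i$. Privacy and (3) therefore give
$$\mathbf E\beta_{X_i}\ge e^{-1}\big(\Pr[W\text{ is rich}]/8-\delta\big).$$
The middle term has expected absolute value at most $2\pi s\sqrt\eta$. This uses Cauchy–Schwarz, $\beta_x\le1$, the bound $1-\cos u\le|u|$, and (4).

For the last term, let $z=\sum_i(\mathbf e_{X_i}-\mathbf e_{X_i'})$, so that $\mathbf E\|z\|_2^2\le2n$. Swapping all pairs, and then applying Cauchy–Schwarz with (2) and (4), gives
$$\Big|\frac1n\sum_i\mathbf E\operatorname{av}_g(Pg)(X_i)\sin2\pi R_g\Big|
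=\frac1{2n}\Big|\mathbf E\operatorname{av}_g\langle Pg,z\rangle\sin2\pi R_g\Big|
\le2\pi\sqrt{\eta/n}\le2\pi t\sqrt\eta .$$

Average over $i$, compare with (6), and divide by $t$. The result is
$$\Pr[W\text{ is rich}]=O\big(\sqrt\eta+k^{-1/2}+t\big).$$
This is at most $1/2$ for small $\eta$ and large $d$. ∎

**Lemma A.2.** There is a family $\mathcal H$ of subsets of $\{\pm1\}^k$, independent of the encoders and of $t$, with
$$\log|\mathcal H|=O\big((k+nm)\,m\log^2(nk)\big),$$
such that every pool $W$ has some $H\in\mathcal H$ satisfying
$$\{g:\ell_W(g)\le\eta/4\}\subseteq H\subseteq\mathcal G_W.$$

*Proof.* Fix $W$ and number its distinct fragments by elements of $[2nm]$. Given $W$, every $S_i$ and $S_i'$ is supported on these fragments. Put
$$u_i=(\mathbf e_{X_i}-\mathbf e_{X_i'},\ S_i'-S_i)\in\mathbb Z_q^{k+2nm},$$
and let $w(u)=\sum_i\Pr[u_i=u\mid W]$ for $u\ne0$. Swapping shows that $w$ is symmetric. Its total weight is at most $n$, and
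$$\ell_W(g)=\min_\theta\mathcal E_w(tg,\theta).$$
Its support lies in a fixed set of at most $k^2(2nm+1)^{2m}$ vectors.

Apply Theorem II.2 to obtain $w'$ with $O((k+nm)\log q)$ support points. The average of $\mathcal E_{w'}$ over $\xi$ modulo $1$ is the total weight of $w'$, and likewise for $w$. So $w'$ has total weight at most $3n/2$.

Round each nonzero weight up to a multiple of $1/q$, and call the result $w''$. Rounding adds at most $2|\operatorname{supp}w'|/q\le\eta/8$ to each eigenvalue. Thus
$$\tfrac12\mathcal E_w\le\mathcal E_{w''}\le\tfrac32\mathcal E_w+\eta/8 .$$
The set $H=\{g:\min_\theta\mathcal E_{w''}(tg,\theta)\le\eta/2\}$ satisfies both inclusions.

This set is determined by $t$ and $w''$. Specifying $t$ takes $O(\log q)$ bits. Specifying one support point and its weight takes $O(m\log(nk))$ bits. Let $\mathcal H$ consist of all sets with such a description. ∎

*Proof of Lemma III.2.* For small $c$, the hypothesis on $m$ gives $\log|\mathcal H|\le akd/8$. Consider a fixed $H$ with $|H|<e^{-ak}2^k$. It contains at least half the rows of a uniform $A$ with probability at most $2^de^{-akd/2}$. By a union bound, with probability at least $1-e^{-akd/4}$ no such $H\in\mathcal H$ contains half the rows. Fix an $A$ with this property, which does not refer to the encoders.

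Now take any private encoders, any $t$ in the stated range, and any $\theta_j$. Define $\ell_W$ using $t$ rounded up to a multiple of $1/q$. If $W$ is not rich, Lemma A.2 shows that more than half the rows have $\ell_W(A_j)>\eta/4$. By Lemma A.1,
$$\frac1d\sum_j\mathbf E\min\{1,\ell_W(A_j)\}\ge\eta/16. \tag{7}$$

Let $\lambda_j(\omega)=\sum_i\mathbf E[1-\cos2\pi D_i(A_j,\theta_j)\mid\omega]$, computed with the unrounded $t$ and $\theta_j$. Rounding both to multiples of $1/q$ changes each $D_i$ by at most $(2m+2)/q$. Since $1-\cos(u+v)\le2(1-\cos u)+v^2$,
$$\mathbf E[\ell_W(A_j)\mid\omega]\le2\lambda_j+O(nm^2/q^2)\le2\lambda_j+\eta/32 .$$
Together with (7) and Jensen's inequality, this gives $\frac1d\sum_j\mathbf E\min\{1,\lambda_j\}\ge\eta/64$.

Given $\omega$, the respondents and the two executions are independent. Hence
$$\Phi_j^2=\prod_i\mathbf E[\cos2\pi D_i(A_j,\theta_j)\mid\omega].$$
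Each factor is a squared modulus, so it lies in $[0,1]$. Therefore
$$\Phi_j^2\le e^{-\lambda_j}\le1-\tfrac12\min\{1,\lambda_j\},$$
and we may take $\gamma=\eta/128$. ∎

*Proof of Theorem III.1.* Write $G_j=(Ah)_j$ and $\mu_j(\omega)=\mathbf E[(F_j-G_j)^2\mid\omega]$. For every $t$,
$$\big|\mathbf E[\chi(t(G_j-F_j))\mid\omega]\big|\ge1-2\pi^2t^2\mu_j. \tag{8}$$

**Part 1.** Choose $t\in[\Delta^{-1/2},2\Delta^{-1/2}]$. In the modular case, choose it to be a multiple of $1/Q$, which is possible because $Q\ge\sqrt\Delta$. With $\theta_j=tv_j$, the left side of (8) equals $\Phi_j$. So
$$\Phi_j^2\ge2\Phi_j-1\ge1-16\pi^2\mu_j/\Delta .$$
By Lemma III.2, the error is at least $\gamma\Delta/(16\pi^2)$.

**Part 2.** Take $t=\Delta^{-1/2}$, and call $(j,\omega)$ *accurate* if $\mu_j\le\Delta/(4\pi^2)$. For such a pair, the left side of (8) is at least $1/2$.

Expand $\chi(tF_j)$ in the characters of the summary's group. By Parseval and Cauchy–Schwarz, the absolute values of the coefficients sum to at most $2^{L/2}$. Each character of the summary has the form $\chi(\langle\theta,T\rangle)$. Writing $(X,S)$ for one respondent's record and report, some $\theta_j$ therefore satisfies
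$$\big|\mathbf E[\chi(tA_j(X)-\langle\theta_j,S\rangle)\mid\omega]\big|^N\ge2^{-L/2-1}.$$
In a crowd of $n$, this $\theta_j$ has $\Phi_j^2\ge2^{-(L+2)n/N}\ge1-\gamma/2$, provided that $C$ is large.

Since $(1-\gamma/2)^2>1-\gamma$, Lemma III.2 shows that a random pair $(j,\omega)$ fails to be accurate with probability at least $\gamma/2$. The error is thus at least $\gamma\Delta/(8\pi^2)$.

**Part 3.** Fix $j$ and $\omega$. Let $r(X,S)=A_j(X)-b-\langle v,S\rangle$ be the residual of the least-squares fit of $A_j(X)$ by an affine function of $S$. Let $s_j^2(\omega)$ be its variance. These fits define an additive analyzer for $n$ respondents, so Part 1 gives
$$\frac1d\sum_j\mathbf E\,s_j^2\ge c\Delta/n.$$
With $N$ respondents, put $R=\sum_ir(X_i,S_i)$. Since $G_j-R$ is a function of $T$, the least mean squared error for $G_j$ is
$$Ns_j^2-\big\|\mathbf E[R\mid T]\big\|_{L^2}^2 .$$
It suffices to show that this norm is $O(\log^2N)$. From here on, constants may depend on the fixed encoder and workload.

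Index the possible values of $(X,S)$ by $u$, with probabilities $p_u>0$. Let $Z=(Z_u)$ be their multinomial counts. By the normal equations, $(p_ur(u))_u$ lies in the kernel of the integer matrix with columns $(1,S_u)$. This kernel has an integer basis. So $R$ is a fixed linear combination of variables
$$V=\sum_uw_uZ_u/p_u,$$
where $w$ is an integer vector with $\sum_uw_u=0$ and $\sum_uw_uS_u=0$. Fix one such $w$, and put $\varrho(z)=\Pr[Z=z-w]/\Pr[Z=z]$.

If $|Z_u-Np_u|\le\sqrt N\log N$ for all $u$, then
$$\varrho(Z)=\prod_u\frac{Z_u!}{(Z_u-w_u)!\,(Np_u)^{w_u}}=1+\frac VN+O\Big(\frac{\log^2N}N\Big).$$
By Hoeffding's inequality, this condition fails with probability smaller than any inverse polynomial in $N$. Both $\varrho$ and $V$ are always polynomially bounded. Hence $\|V-N(\varrho-1)\|_{L^2}=O(\log^2N)$.

Shifting $Z$ by $w$ preserves $T$, so $\mathbf E[\varrho(Z)\mid T]=\Pr[Z+w\ge0\mid T]$. The event $Z+w\ge0$ fails with exponentially small probability. It follows that $\|\mathbf E[V\mid T]\|_{L^2}=O(\log^2N)$. Averaging over the finitely many pairs $(j,\omega)$ completes the proof. ∎

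### B. Missing Details from Section IV

*Proof of Lemma IV.1.* By the triangle inequality, it suffices to treat $D=1$. Given $U$, each $y_l$ is an independent fair choice from its pair. The conditional law $p$ of $\rho$ therefore satisfies
$$|\hat p(\xi)|^2=\prod_l\cos^2\big(\pi\xi(y_l-y_l')\big).$$
Each factor has expectation $\frac12(1+|\mathbf E\chi(\xi y_l)|^2)$. For $1/q\le|\xi|\le1/2$, we have $|\mathbf E\chi(\xi y_l)|\le1/(2q|\xi|)\le1/2$, so this expectation is at most $5/8$. By Parseval,
$$\mathbf E\|p-p(\cdot-1)\|_2^2\le\int_{-1/q}^{1/q}4\pi^2\xi^2\,d\xi+4(5/8)^\kappa\le31/q^3 .$$
The difference is supported on at most $\kappa q$ integers. By Cauchy–Schwarz, its expected $\ell_1$ norm is at most $\sqrt{31\kappa}/q$. The total variation distance is half of this. ∎

*Proof of Theorem IV.2.* Each wire end costs at most $\kappa+1+2B=O(\Lambda/\varepsilon)$ fragments, which gives the fragment count. Only Step 1 reads the record, and each of its outputs has probability at least $1/(nk)$. This gives the local guarantee. Below, $h$ denotes the histogram of the records after Step 1.

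**Utility guarantee:** Let $\nu,\zeta,\rho,\rho'$ denote totals over all respondents, with empty totals equal to zero. The equations of Algorithm 1 are linear, so they hold for the totals. We have $\tilde h=h+\nu$ and $\tau_w=\rho_w+\rho_w'$. Induction along the circuit gives $u_w=\mathrm{val}_w(h)+\rho_w$. Hence
$$F_j^\circ=(Ah)_j+\zeta_j.$$
Each respondent holds sink $j$ with probability $1/K$. So $\zeta_j$ has mean zero and variance $O(N\sigma^2/K)=O((N/n)\,d\Lambda^2/\varepsilon^2)$. The final correction removes the bias of Step 1, which adds variance $O(N/n)$.

**Privacy guarantee:** Coupling Step 1 on neighboring datasets yields equal or neighboring records. We may therefore fix its outcomes. Condition also on the choices of groups, which are independent of the data. Except with probability $Ke^{-n/K}\le\delta_0$, every group is chosen.

In that case, designate one respondent for each group. What the others send in Steps 3–6 is independent of the data and of the designated respondents' coins. Adding it is post-processing, so we omit it. From now on, $\nu,\zeta,\rho,\rho'$ refer to the designated respondents.

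Let $U$ list the unordered pairs on all channels $(w,l)$. It determines every $\tau_w$. Put $\tilde\rho_w=\rho_w-\mathrm{val}_w(\nu)$. Substituting $\rho'_w=\tau_w-\rho_w$ into Algorithm 1 gives
$$z_w=\tau_w-\tilde\rho_w\quad\text{at sources},$$
$$z_w=(M\tilde\rho_{\rm in})_w+\tau_w-\tilde\rho_w\quad\text{at gates},$$
$$z_j=\tilde\rho_w+\big(A(h+\nu)\big)_j-(Ah+\zeta)_j\quad\text{at sinks}.$$
The analyzer's view is thus a fixed function of
$$(U,\ \tilde\rho,\ h+\nu,\ Ah+\zeta).$$

Condition on $\nu$ and $\zeta$. The shares of different wires are independent, and $|\mathrm{val}_w(\nu)|\le2Bk$. By Lemma IV.1, the law of $(U,\tilde\rho)$ is within
$$(nk)^2\cdot6Bk\sqrt\kappa/q$$
of the law of $(U,\rho)$, which does not depend on $h$, $\nu$ or $\zeta$. Our hypothesis gives $1/\varepsilon\le\sqrt n$, so some $q=(nk/\delta)^{O(1)}$ makes this distance at most $\delta_0$.

Without clipping, $h+\nu$ and $Ah+\zeta$ are post-processings of the Laplace and Gaussian mechanisms, because $h$ and $Ah$ are integral. Together they are $(\varepsilon,\delta_0)$-DP. Unchosen groups, masks, and clipping each cost at most $\delta_0$ in total variation. The view is therefore $(\varepsilon,\ \delta_0+3(1+e^\varepsilon)\delta_0)$-DP, and the second parameter is at most $\delta$. ∎

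*Proof of Corollary IV.3.* Let $s=\lceil2\sqrt{kd/K}\rceil$. Since $K=\Omega(n/\Lambda)$, we have $\min\{s,d\}=O((1+m^*)\sqrt\Lambda)$.

If $s>d$, apply Step 1 of Algorithm 1, followed by the one-bit-per-query protocol of Section II-B and the same bias correction. This uses $d$ fragments and has the stated guarantees.

If $s\le d$, cut $A$ into a grid of blocks with at most $s$ rows and $s$ columns. There are at most $4kd/s^2\le K$ blocks. Make each block a gate. It receives the input values for its columns from the gate above, or from the sources. It receives partial sums for its rows from the gate to its left, if there is one. It passes the input values to the gate below, if there is one. It adds its own contribution to the partial sums and passes them to the right, or to the sinks.

Each gate has at most $4s$ wire ends, and there are at most $4kd\le(nk)^2$ wires. On input $\mathbf e_x$, every wire carries $0$ or $\pm1$. Put each gate in its own group, and spread the sources and sinks evenly over all groups. Since $d/K\le k/K\le s^2/(4d)\le s$, the load is $O(s)$. Theorem IV.2 now applies. ∎
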